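# Testing Uniformity of Unate Distributions with One Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Nadimpalli, Qiao, and Rubinfeld (2026) proved that uniformity of a unate distribution over $\{\pm1\}^n$ can be tested with $\widetilde O(n^{3/2}/\varepsilon^2)$ samples in $\widetilde O(n^{5/2}/\varepsilon^2)$ time.

- **A One-Page Proof:** We prove their theorem from first principles, with $2\lceil 50n^{3/2}/\varepsilon^2\rceil$ samples. The tester thresholds the inner product of two sample means. Its analysis needs only the triangle, Cauchy–Schwarz, and Chebyshev inequalities.
- **The Logarithmic Factor:** As a supplement, we reprove their lower bound and use an inequality of Talagrand to show that the same tester attains it. The sample complexity for fixed $\varepsilon$ is therefore $\Theta(n^{3/2}/\log^2 n)$.

The upper bounds use unateness through one identity: negating coordinate $i$ moves a unate distribution by exactly $|\mathbf E[\boldsymbol x_i]|$ in total variation distance.

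## 1 Introduction

Deciding whether an arbitrary distribution over $\{\pm1\}^n$ is uniform takes exponentially many samples, but a promise about its shape can bring the cost down to a polynomial. For monotone distributions, Rubinfeld and Servedio [RS09] showed that $\widetilde O(n/\varepsilon^2)$ samples suffice. Their tester exploits the fact that every coordinate leans towards $+1$.

Lee, Nadimpalli, Qiao, and Rubinfeld [LNQR26] recently introduced *unate* distributions, in which each coordinate leans in an unknown direction. Their main theorem is that $\widetilde O(n^{3/2}/\varepsilon^2)$ samples suffice for this larger class. This paper gives a short and elementary proof of that theorem.

### 1.1 Our Results

**Definition 1.** A distribution $\mathcal D$ over $\{\pm1\}^n$ is *monotone* if $\mathcal D(x)$ is non-decreasing in each $x_i$. It is *unate* if, for some $\sigma\in\{\pm1\}^n$, the distribution $\mathcal D^\sigma(x):=\mathcal D(\sigma_1x_1,\dots,\sigma_nx_n)$ is monotone.

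Let $\mathcal U$ denote the uniform distribution. The following is Theorem 2 of [LNQR26], with an explicit constant in place of the logarithmic factor in the sample bound.

**Theorem 2.** *For every $n\ge1$ and $\varepsilon\in(0,1)$, there is a tester (Algorithm 1) that takes $2\lceil 50n^{3/2}/\varepsilon^2\rceil$ independent samples from a unate distribution $\mathcal D$ over $\{\pm1\}^n$ and behaves as follows:*

- *When $\mathcal D=\mathcal U$, it accepts with probability at least $9/10$.*
- *When $\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)\ge\varepsilon$, it rejects with probability at least $9/10$.*

*Its running time is $\widetilde O(n^{5/2}/\varepsilon^2)$.*

The whole proof is in Section 3.1 and invokes no result from the literature. The next two theorems are supplements, on which Theorem 2 does not depend. The first is the lower bound of [LNQR26, Theorem 3].

**Theorem 3.** *For $\varepsilon=1-n^{-10}$, every tester with the two guarantees of Theorem 2 needs $\Omega(n^{3/2}/\log^2n)$ samples.*

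The second closes the logarithmic gap between the two bounds.

**Theorem 4.** *For $n\ge2$, Algorithm 1 with a different threshold meets both guarantees of Theorem 2 using $O\big(n^{3/2}/(\varepsilon^2\log^2n)\big)$ samples.*

A fixed $\varepsilon\in(0,1)$ is below $1-n^{-10}$ for large $n$. Theorems 3 and 4 thus give sample complexity $\Theta(n^{3/2}/\log^2n)$ for every such $\varepsilon$.

### 1.2 Main Ideas

**Upper Bound.** Let $\boldsymbol X$ and $\boldsymbol Y$ be the means of two independent batches of samples. The tester of [LNQR26] is built around $\langle\operatorname{sign}(\boldsymbol X),\boldsymbol Y\rangle$, where the signs are a guess at the hidden orientation. Most of its analysis concerns these signs. Their biases are bounded through the Neyman–Pearson lemma and an estimate of Qiao and Valiant. Their covariances are bounded through the two-dimensional Berry–Esseen theorem and Owen's formula for bivariate normal probabilities.

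We omit the rounding and use $\langle\boldsymbol X,\boldsymbol Y\rangle$. This statistic is bilinear, so its first two moments can be written down exactly. Its mean is $\|\mu\|_2^2$, where $\mu$ is the mean of $\mathcal D$, and its variance is governed by the correlations $\mathbf E[\boldsymbol x_i\boldsymbol x_j]$.

One observation controls both moments: negating coordinate $i$ moves $\mathcal D$ by exactly $|\mu_i|$.

- Negating a random set of coordinates turns $\mathcal D$ into $\mathcal U$. Hence $\mu$ is large whenever $\mathcal D$ is far from uniform.
- Negating coordinate $i$ reverses the sign of $x_ix_j$ for $j\neq i$. Hence $|\mathbf E[\boldsymbol x_i\boldsymbol x_j]|\le|\mu_i|$.

So correlations can raise the variance of the statistic only when its mean is large enough to compensate. For Theorem 4, we strengthen the first item and leave the rest unchanged.

**Lower Bound.** We follow [RS09, LNQR26] in both the construction and the plan of proof, and claim only a shorter presentation. A mixture of $n^3$ random subcubes with a common random orientation has tiny support. Until some subcube is sampled twice, however, it looks like a slightly biased product distribution.

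### 1.3 Related Work

Our statistic is not new. Estimates of $\|\mu\|_2^2$ were used to test product distributions in [CDKS17, DDK19]. The form $\langle\boldsymbol X,\boldsymbol Y\rangle$ appears in the work of Canonne, Chen, Kamath, Levi, and Waingarten [CCK+21], and our moment computation is a variant of their Lemma 4.1. Diakonikolas, Kane, and Pensia [DKP23] used the same statistic to simplify Gaussian mean testing.

Part (a) of our Lemma 5 is the inequality of [RS09, Corollary 6], up to reorientation. We reprove it by the standard path argument for the Poincaré inequality on the cube. Part (b) is the analogue for distributions of the familiar bound $|\widehat f(S)|\le\mathrm{Inf}_i(f)=|\widehat f(\{i\})|$, for unate Boolean $f$ and $i\in S$ (see [O'D14, Chapter 2] for background). A related bound on the correlation of two coordinates is one step in the Gaussian approximation of [LNQR26, Section 3.1.4]. Our contribution is to observe that such a bound already finishes the proof once the rounding is removed.

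The sample bound $O(n^{3/2}/\varepsilon^2)$ can also be obtained by combining the inequality of [RS09] with the general mean tester of [CCK+21, Theorem 1.3]. That route moves the difficulty into a tester that must cope with arbitrary correlations. The running time reported for that tester in [DKP23] is also quadratic in the number of samples, which is too slow for Theorem 2.

Lemma 7, used only for Theorem 4, is an analogue for distributions of the Kahn–Kalai–Linial bound on the sum of squared influences [KKL88]. We derive it from an inequality of Talagrand [Tal94].

### 1.4 Discussion

**Small Distances.** Theorems 3 and 4 match when $\varepsilon$ is fixed. We do not prove a matching lower bound when $\varepsilon$ tends to zero with $n$.

**Subcube Queries.** A separate part of [LNQR26] concerns testing unateness itself from conditional samples. We do not address that problem.

## 2 Preliminaries

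Random variables are set in bold, and logarithms are natural. The point $x^{\oplus i}$ is $x$ with coordinate $i$ negated. For $f:\{\pm1\}^n\to\mathbb R$, let
$$\Delta_if(x):=f(x)-f(x^{\oplus i}).$$
In this notation, $\mathcal D^\sigma$ is monotone exactly when $\sigma_ix_i\,\Delta_i\mathcal D(x)\ge0$ for all $x$ and $i$.

The mean vector and second-moment matrix of $\mathcal D$ are
$$\mu:=\mathop{\mathbf E}_{\boldsymbol x\sim\mathcal D}[\boldsymbol x]\qquad\text{and}\qquad M:=\mathop{\mathbf E}_{\boldsymbol x\sim\mathcal D}[\boldsymbol x\boldsymbol x^\top].$$
The Frobenius norm of a matrix is $\|A\|_F:=(\sum_{i,j}A_{ij}^2)^{1/2}$.

The total variation distance $\mathrm d_{\mathrm{TV}}(P,Q):=\frac12\sum_x|P(x)-Q(x)|$ is a metric and is convex in each argument. It is unchanged when the same bijection is applied to both distributions.

## 3 Testing Uniformity of Unate Distributions

Sections 3.1, 3.2, and 3.3 prove Theorems 2, 3, and 4, respectively.

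### 3.1 Upper Bound

#### 3.1.1 Main Technical Lemma

**Lemma 5.** *Every unate distribution $\mathcal D$ satisfies*

*(a) $\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)\le\frac12\|\mu\|_1$, and*

*(b) $|M_{ij}|\le|\mu_i|$ for all $i\ne j$.*

Both parts fail for the uniform distribution on two antipodal points when $n\ge2$, so the promise is needed. We first deduce the theorem, and then prove the lemma in Section 3.1.3.

#### 3.1.2 Proof of Theorem 2

> **Algorithm 1: Inner-Product-Test**
>
> **Input:** Samples from a unate $\mathcal D$, and a threshold $\theta\in(0,1]$
>
> **Output:** "Accept" or "reject"
>
> 1. Draw two independent batches of $m:=\lceil50\sqrt n/\theta\rceil$ samples each. Let $\boldsymbol X,\boldsymbol Y\in\mathbb R^n$ be their averages.
> 2. Reject if $\boldsymbol Z:=\langle\boldsymbol X,\boldsymbol Y\rangle$ is at least $\theta$. Otherwise accept.

Run Algorithm 1 with $\theta=\varepsilon^2/n$. It draws the stated number of samples. Computing $m^2\boldsymbol Z$ takes $O(mn)$ operations on integers of $O(\log(n/\varepsilon))$ bits, which gives the stated running time.

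Put $s:=\|\mu\|_2^2$, so that $\|\mu\|_1^2\le ns$ by Cauchy–Schwarz. The matrix $M$ is symmetric with unit diagonal, and Lemma 5(b) gives $M_{ij}^2\le|\mu_i||\mu_j|$ for $i\ne j$. Therefore
$$\|M\|_F\le\sqrt{n+\|\mu\|_1^2}\le\sqrt n\,(1+s).$$

Since $\boldsymbol X$ and $\boldsymbol Y$ are independent and identically distributed with mean $\mu$,
$$\mathbf E[\boldsymbol Z]=s\qquad\text{and}\qquad\mathbf E[\boldsymbol Z^2]=\sum_{i,j}\mathbf E[\boldsymbol X_i\boldsymbol X_j]\,\mathbf E[\boldsymbol Y_i\boldsymbol Y_j]=\big\|\mathbf E[\boldsymbol X\boldsymbol X^\top]\big\|_F^2.$$
Among the $m^2$ ordered pairs of samples in a batch, $m$ pair a sample with itself and the rest pair two independent samples. Hence $\mathbf E[\boldsymbol X\boldsymbol X^\top]=(1-\frac1m)\mu\mu^\top+\frac1mM$. As $\|\mu\mu^\top\|_F=s$, the triangle inequality gives
$$\sqrt{\mathbf E[\boldsymbol Z^2]}\le s+\frac{\|M\|_F}{m}\le s+\frac{\theta(1+s)}{50}.\tag{1}$$

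**Completeness.** If $\mathcal D=\mathcal U$, then $s=0$. By (1), $\Pr[\boldsymbol Z\ge\theta]\le\mathbf E[\boldsymbol Z^2]/\theta^2\le1/2500$.

**Soundness.** If $\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)\ge\varepsilon$, then Lemma 5(a) gives $\|\mu\|_1\ge2\varepsilon$, and so
$$s\ge4\theta.\tag{2}$$
Together with $\theta\le1$, this yields $\theta(1+s)\le\frac54s$. Now (1) gives $\sqrt{\mathbf E[\boldsymbol Z^2]}\le\frac{41}{40}s$, so $\mathbf{Var}[\boldsymbol Z]\le(\frac{41}{40}s)^2-s^2=(\frac9{40}s)^2$. By Chebyshev's inequality,
$$\Pr[\boldsymbol Z<\theta]\le\Pr\Big[|\boldsymbol Z-s|\ge\tfrac34s\Big]\le\Big(\frac{9/40}{3/4}\Big)^2=\frac9{100}.\qquad\blacksquare$$

#### 3.1.3 Proof of Lemma 5

Fix $i$. If a function $g$ satisfies $g(x^{\oplus i})=-g(x)$ for all $x$, then pairing $x$ with $x^{\oplus i}$ gives
$$\mathop{\mathbf E}_{\boldsymbol x\sim\mathcal D}[g(\boldsymbol x)]=\frac12\sum_xg(x)\,\Delta_i\mathcal D(x).\tag{3}$$
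For $g(x)=x_i$, unateness says that the terms of this sum are all non-negative or all non-positive. Thus
$$|\mu_i|=\frac12\sum_x|\Delta_i\mathcal D(x)|.\tag{4}$$
For $g(x)=x_ix_j$ with $j\neq i$, (3) and (4) give $|M_{ij}|\le\frac12\sum_x|\Delta_i\mathcal D(x)|=|\mu_i|$. This proves (b).

Equation (4) says that negating coordinate $i$ moves $\mathcal D$ by $|\mu_i|$ in total variation distance. Negations are commuting bijections, so it moves every $\mathcal D^\sigma$ by the same amount. Negating one coordinate at a time, we get $\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal D^\sigma)\le\sum_{i:\sigma_i=-1}|\mu_i|$ for every $\sigma$. For uniformly random $\boldsymbol\sigma$ we have $\mathbf E[\mathcal D^{\boldsymbol\sigma}]=\mathcal U$, so convexity gives
$$\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)\le\mathbf E\big[\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal D^{\boldsymbol\sigma})\big]\le\tfrac12\|\mu\|_1.$$
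This proves (a), and the proof of Theorem 2 is complete. $\blacksquare$

### 3.2 Lower Bound

*Proof of Theorem 3.* Let $n$ be large, and set
$$T:=n^3,\qquad p:=\frac{28\log n}{n},\qquad m:=\Big\lfloor\frac1{2p^2\sqrt n}\Big\rfloor=\Theta\Big(\frac{n^{3/2}}{\log^2n}\Big).$$
Draw $\boldsymbol\sigma\sim\mathcal U$. Independently, draw sets $\boldsymbol S_1,\dots,\boldsymbol S_T\subseteq[n]$ by placing each element in each set independently with probability $p$. A sample from the distribution $\boldsymbol q$ is generated by picking a uniform index $t\in[T]$, and then a uniform point of the subcube $\{x:x_i=\boldsymbol\sigma_i\text{ for all }i\in\boldsymbol S_t\}$. Since $\boldsymbol q^{\boldsymbol\sigma}$ is an average of monotone distributions, $\boldsymbol q$ is unate.

**Distance from Uniform.** The expected fraction of the cube in the support of $\boldsymbol q$ is at most
$$T\cdot\mathbf E\big[2^{-|\boldsymbol S_1|}\big]=T(1-p/2)^n\le n^{-11}.$$
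By Markov's inequality, this fraction is at most $n^{-10}$ with probability at least $1-1/n$. In that case $\mathrm d_{\mathrm{TV}}(\boldsymbol q,\mathcal U)\ge1-n^{-10}$.

**Indistinguishability.** Let $Q$ be the law of $m$ samples from $\boldsymbol q$, averaged over $\boldsymbol q$. Let $P$ be the same law conditioned on the $m$ indices being distinct. Then $\mathrm d_{\mathrm{TV}}(P,Q)\le m^2/T=o(1)$.

Given $\boldsymbol\sigma=\sigma$ and distinct indices, all $mn$ sampled bits are independent, and those in coordinate $i$ have mean $p\sigma_i$. So the density of $P$ relative to $\mathcal U^{\otimes m}$ is
$$L(x^{(1)},\dots,x^{(m)})=\mathop{\mathbf E}_{\boldsymbol\sigma}\prod_{\ell=1}^m\prod_{i=1}^n\big(1+p\boldsymbol\sigma_ix_i^{(\ell)}\big).$$
With $\boldsymbol\tau$ an independent copy of $\boldsymbol\sigma$,
$$\mathop{\mathbf E}_{\mathcal U^{\otimes m}}[L^2]=\mathop{\mathbf E}_{\boldsymbol\sigma,\boldsymbol\tau}\prod_{i=1}^n(1+p^2\boldsymbol\sigma_i\boldsymbol\tau_i)^m\le\cosh(mp^2)^n\le e^{nm^2p^4/2}\le e^{1/8}.$$
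By Cauchy–Schwarz, $\mathrm d_{\mathrm{TV}}(P,\mathcal U^{\otimes m})=\frac12\mathbf E|L-1|\le\frac12\sqrt{e^{1/8}-1}<0.2$. Hence $\mathrm d_{\mathrm{TV}}(Q,\mathcal U^{\otimes m})\le0.2+o(1)$.

A valid tester using at most $m$ samples would accept with probability at least $0.9$ under $\mathcal U^{\otimes m}$, and at most $0.1+1/n$ under $Q$. This is a contradiction for large $n$. $\blacksquare$

### 3.3 Matching the Lower Bound

#### 3.3.1 Useful Preliminaries

In this subsection, expectations, variances, and $L^p$ norms of functions refer to the uniform measure. We use the following inequality, in the form given in [CL12, Equation (1)].

**Theorem 6** (Talagrand [Tal94]). *There is an absolute constant $K$ such that every $h:\{\pm1\}^n\to\mathbb R$ satisfies*
$$\mathbf{Var}[h]\le K\sum_{i:\,\Delta_ih\not\equiv0}\frac{\|\Delta_ih\|_{L^2}^2}{1+\log\big(\|\Delta_ih\|_{L^2}/\|\Delta_ih\|_{L^1}\big)}.$$

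Every denominator is at least $1$. Splitting the terms according to whether the ratio of norms exceeds $n^{1/4}$, we obtain, for $n\ge2$,
$$\mathbf{Var}[h]\le K\sum_{i=1}^n\Big(\frac{4}{\log n}\|\Delta_ih\|_{L^2}^2+\sqrt n\,\|\Delta_ih\|_{L^1}^2\Big).\tag{5}$$

#### 3.3.2 Proof of Theorem 4

**Lemma 7.** *There is an absolute constant $c\in(0,1]$ such that, for $n\ge2$, every unate $\mathcal D$ satisfies*
$$\|\mu\|_2\ge\frac{c\log n}{\sqrt n}\cdot\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U).$$

*Proof.* Let $\delta:=\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)$, which we may assume is positive, and let $f:=2^n\mathcal D$. The functions $\max\{f-1,0\}$ and $\max\{1-f,0\}$ both have mean $\delta$, and their supports are disjoint. Let $g$ be one of them that is supported on at most half of the cube, and put
$$h:=\sqrt{g+\delta}-\sqrt\delta.$$
By concavity of the square root,
$$\mathbf E[h^2]=3\delta-2\sqrt\delta\;\mathbf E\big[\sqrt{g+\delta}\big]\ge(3-2\sqrt2)\,\delta\ge\delta/6.$$
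Since $h$ vanishes on at least half of the cube, Cauchy–Schwarz gives $\mathbf E[h]^2\le\frac12\mathbf E[h^2]$. Thus $\mathbf{Var}[h]\ge\delta/12$.

For $a,b\ge\delta$, we have $(\sqrt a-\sqrt b)^2\le|a-b|$ and $|\sqrt a-\sqrt b|\le|a-b|/(2\sqrt\delta)$. Also, $\mathbf E|\Delta_ig|\le\mathbf E|\Delta_if|=2|\mu_i|$ by (4). It follows that
$$\|\Delta_ih\|_{L^2}^2\le2|\mu_i|\qquad\text{and}\qquad\|\Delta_ih\|_{L^1}\le|\mu_i|/\sqrt\delta.$$
Substituting into (5) and using $\|\mu\|_1\le\sqrt n\|\mu\|_2$, we get
$$\frac\delta{12K}\le\frac{8\sqrt n\,\|\mu\|_2}{\log n}+\frac{\sqrt n\,\|\mu\|_2^2}\delta.$$
Define $r\ge0$ by $\|\mu\|_2=r\delta(\log n)/\sqrt n$. Since $\log^2n\le3\sqrt n$, the last inequality implies $8r+3r^2\ge1/(12K)$. So $r$ is at least a positive absolute constant. $\blacksquare$

To prove Theorem 4, run Algorithm 1 with
$$\theta:=\frac{c^2\varepsilon^2\log^2n}{4n}\le1.$$
It draws $O(\sqrt n/\theta)=O\big(n^{3/2}/(\varepsilon^2\log^2n)\big)$ samples. Inequality (1) and the completeness argument hold for every $\theta\in(0,1]$. The soundness argument needs only (2) in addition, and Lemma 7 supplies (2) whenever $\mathrm d_{\mathrm{TV}}(\mathcal D,\mathcal U)\ge\varepsilon$. $\blacksquare$
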